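\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dd}{\mathrm{d}}

\title{A Block Yau--Yau Algorithm with Linear Cost for Observable\\
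Lattice Diffusions at Any Interaction Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free error bounds for local nonlinear filters usually require weak interactions. We show that this requirement disappears when the error is averaged over coordinates and time. Consider an $r$-dimensional diffusion with polynomially Lipschitz coefficients and bounded moments, whose coordinates interact along a lattice or another hyperfinite graph of bounded degree. Suppose that the state is observable, as it is when all coordinates carry the same injective sensor. For every $\varepsilon>0$, a block Yau--Yau algorithm with a randomized read-out comes within $\varepsilon$ of the optimal mean-square error per coordinate, using $O(r)$ memory and $O(r)$ arithmetic operations per unit time. This holds at every interaction strength, on every sufficiently long time interval, and without knowledge of the initial law. Neither filter stability nor decay of correlations is assumed. The constant in $O(r)$ is large: for nondegenerate linear sensors on $\Z^d$ it is $\exp(O(\varepsilon^{-d}\log(1/\varepsilon)))$. The condition on the graph cannot be dropped. If exponentially hard local one-way functions exist, the same task on general bounded-degree graphs needs circuits of size exponential in $r$.
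\end{abstract}

\section{Introduction}

Nonlinear filtering asks for the conditional law of a hidden diffusion $X_t\in\R^r$ given noisy observations. Outside special cases such as the Kalman--Bucy filter \cite{KB}, this law solves the infinite-dimensional Duncan--Mortensen--Zakai (DMZ) equation and has to be approximated. Markov chain approximations \cite{Ku} and standard particle filters \cite{BLB} do so at a cost exponential in $r$.

Yau and Yau \cite{YY1,YY2} split the computation into an offline Kolmogorov solve and an online multiplicative update, so that the filter runs in real time and stores no past data. Recent work carries this scheme to high dimensions. Chen, Sun, Tao and Yau \cite{CSTY} use trained recurrent networks. Zhang, Sun, Chen and Yau \cite{ZSCY} treat mean-field systems, in which each pair interaction has size $1/r$. Yau and Niu \cite{YN} replace the propagator by a kernel matrix on finitely many nodes, and report experiments on a chain of up to $1000$ coupled cubic sensors. They measure accuracy by the mean-square error averaged over coordinates and time. Their error bound involves the star discrepancy of the nodes and is not uniform in $r$. Their work thus leaves a precise question. Can a finite offline-online recursion approach the \emph{optimal} value of this averaged error, at a cost linear in $r$, when neighboring coordinates interact strongly?

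The closest dimension-free guarantees are those of Rebeschini and van Handel \cite{RvH1,RvH2} for block particle filters. They hold at each site and time, but need weak interactions, which give decay of correlations in the filter. The recent bounds for localized ensemble Kalman filters \cite{CSW} concern weakly coupled linear models. The restriction reflects a real difficulty, since filters of lattice systems can have phase transitions \cite{RvH3}.

In this work we answer the question affirmatively for observable systems with bounded moments and polynomially Lipschitz local coefficients. We run one finite Yau--Yau recursion on each block of a partition of the interaction graph, and prove the following.
(i) \textbf{An entropy bound.} The true observations and the observations of the finite model differ in relative entropy, per site and unit time, by a constant times the fraction of boundary sites plus the time step, apart from a start-up term (Theorem~\ref{thm:entropy}). For linear sensors this gives an explicit bound on the state error (Theorem~\ref{thm:linear}).
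(ii) \textbf{Near-optimal filtering at linear cost.} A read-out based on a sparse random set of sensors extends the bound to every observable local function, including states seen through nonlinear sensors or only through their neighbors (Theorem~\ref{thm:main}). On hyperfinite graphs, any fixed accuracy is then reached at cost $O(r)$, at every interaction strength (Theorem~\ref{thm:cost}). On each fixed horizon this covers the benchmark of \cite{YN}, even with every second sensor removed.
(iii) \textbf{Lower bounds.} Recentering a single set of nodes, as in \cite{YN}, needs exponentially many nodes when the weights are nonnegative and the step and radius are fixed (Theorem~\ref{thm:restart}). Under a cryptographic assumption, every digital filter has exponential size on some bounded-degree graphs (Theorem~\ref{thm:hard}).

Several ingredients come from earlier work. The link between relative entropy and causal estimation of the sensor output is due to Duncan \cite{Du}, Clark, Ocone and Coumarbatch \cite{COC}, and Weissman \cite{We}. Passing from predictions to states by observability follows van Handel \cite{vH}. Entropy per site is used in \cite{RvH3} to prove stability of translation-invariant filters in continuous time. El Alaoui and Montanari \cite{EM} compare boundary with volume to show that local algorithms are optimal for \emph{static} estimation on amenable graphs, when a small generic fraction of the hidden labels is revealed. Our theorems concern a recursive algorithm on an unbounded horizon and use no side information. Conditioning on a sparse random set is in the spirit of Montanari \cite{Mo}, and our restart is the fixed-share step of Herbster and Warmuth \cite{HW}.

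\section{Block Yau--Yau Algorithm}

\subsection{Continuous-Time Nonlinear Filtering on a Graph}

Let the sites $1,\dots,r$ be the vertices of a graph, and let $N_k(i)$ be the ball of radius $k$ around $i$. Consider
\begin{equation}\label{eq:model}
\begin{cases}
\dd X^i_t=f_i(X_t)\,\dd t+\dd V^i_t,\\[1mm]
\dd Y^i_t=h_i(X^i_t)\,\dd t+\dd W^i_t,\qquad Y_0=0,\quad t\in[0,T].
\end{cases}
\end{equation}
Here $V$ and $W$ are standard Brownian motions, $X_0,V,W$ are independent, and $1\le T\le\infty$. A site without a sensor has $h_i=0$. Write $\cY_t=\sigma(Y_u:u\le t)$, $\cX_t=\sigma(X_0,V_u:u\le t)$ and $\cX=\sigma(X_0,V)$. The generator of the signal is $\cL=\frac12\Delta+f\cdot\nabla$.

We fix a class $\mathfrak M$ of such models, of arbitrary dimensions. A \emph{family} $g=(g_i)$ assigns a function on $\R^r$ to each site of each model. It is \emph{regular} if there are constants $k,L,p$, common to the class, such that $g_i$ depends only on the coordinates in $N_k(i)$ and
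\[
|g_i(0)|\le L,\qquad |g_i(x)-g_i(x')|\le L(1+|x|+|x'|)^p\,|x-x'|,
\]
with norms taken over those coordinates.

\begin{assumption}[Standing Conditions]\label{ass:main}
The following hold with constants common to $\mathfrak M$.
\begin{itemize}
\item All degrees are at most $D$.
\item The families $(f_i)$ and $(h_i)$ are regular, and $f_i$ depends only on the coordinates in $N_1(i)$.
\item The signal does not explode, and $\sup_{i,\,t\le T}\E|X^i_t|^q\le m_q<\infty$ for every $q\ge1$.
\end{itemize}
\end{assumption}

None of these constants has to be small. Below, $C$ denotes constants that depend only on them and on the regularity constants of the families involved. In particular, for regular $g$ and each $q$,
\begin{equation}\label{eq:holder}
\|g_i(X_t)\|_q\le C_q,\qquad \|g_i(X_u)-g_i(X_t)\|_q\le C_q|u-t|^{1/2},
\end{equation}
where $\|\cdot\|_q$ is the norm of $L^q(\PP)$.

Let $\widehat\varphi^{\,i}_t$ be a causal estimate of $\varphi_i(X_t)$. The main example is $\varphi_i(x)=x_i$. For a bounded interval $I\subset[0,T]$, define
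\begin{equation}\label{eq:err}
\Err(I)=\frac1{r|I|}\sum_{i=1}^r\int_I
\E\bigl|\widehat\varphi^{\,i}_t-\E[\varphi_i(X_t)\mid\cY_t]\bigr|^2\dd t .
\end{equation}
By orthogonality, $\Err(I)$ is the averaged mean-square error of the estimate minus that of the exact filter.

\subsection{Offline-Online Scheme on Blocks}

Partition the sites into blocks $B$ of size at most $\ell$. Let $\beta$ be the fraction of sites that have a neighbor in another block. Choose a time step $\tau\in\{\frac12,\frac14,\dots\}$.

Divide $[-1/\tau,1/\tau]$ into intervals of length $\tau^2$, mark their midpoints, and extend the two outer intervals to $\pm\infty$. Let $[x]$ be the vector obtained by replacing each coordinate of $x$ by the marked point of its interval. The \emph{nodes} of $B$ are the $n_B=(2\tau^{-3})^{|B|}$ possible values of $[x]$ for $x\in\R^B$.

\paragraph{Offline stage (Prediction)}
Let $f^B$ be the drift $(f_i)_{i\in B}$ with all coordinates outside $B$ set to zero. With $\xi$ standard Gaussian in $\R^B$, store the stochastic matrix
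\begin{equation}\label{eq:F}
F_B(z,z')=(1-\tau^2)\,\PP\bigl([\,z+\tau f^B(z)+\sqrt\tau\,\xi\,]=z'\bigr)+\frac{\tau^2}{n_B}.
\end{equation}
The probability is a product of one-dimensional Gaussian integrals. The last term is a rare restart, which keeps all weights away from zero.

\paragraph{Online stage (Correction)}
On receiving $\Delta y_k=Y_{(k+1)\tau}-Y_{k\tau}$, update the probability vector $w^B_k$ by
\begin{equation}\label{eq:rec}
w^B_{k+1}(z')\ \propto\ \sum_z w^B_k(z)\,F_B(z,z')
\prod_{j\in B}\exp\bigl\{h_j(z_j)\Delta y^j_k-\tfrac\tau2h_j(z_j)^2\bigr\}.
\end{equation}

\paragraph{Cost}
We count arithmetic operations on real numbers, together with evaluations of $f_i$, $h_i$, the exponential and the Gaussian distribution function. The offline work, the memory, and the online work per unit time are each at most $Cr(2/\tau)^{7\ell}$.

\paragraph{Initialization}
We treat two cases. Each comes with a set of \emph{admissible} intervals $I\subset[0,T]$ and a number $\eta(I)$.
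\begin{itemize}
\item \textbf{Uniform start.} The law of $X_0$ is unknown to the filter, and $w^B_0$ is uniform. Every bounded $I$ with $|I|\ge1$ is admissible, and
$\eta(I)=\beta+\tau+|I|^{-1}\log(1/\tau)$.
\item \textbf{Matched start.} The coordinates of $X_0$ are independent, and $w^B_0$ is the law of $[X_0^B]$. Every $I=[0,t]$ with $t\ge1$ is admissible, and $\eta(I)=\beta+\tau$.
\end{itemize}

\section{Convergence Analysis}

The recursion \eqref{eq:rec} is the exact filter of a finite model, whose law we call $\Q$. Under $\Q$ the blocks carry independent Markov chains $(Z^B_k)$ with initial laws $w_0^B$ and transition matrices $F_B$, and
\[
\dd Y^i_t=h_i(Z^i_k)\,\dd t+\dd W^i_t,\qquad k\tau\le t<(k+1)\tau .
\]
By Bayes' formula, the $\Q$-law of $Z_k$ given $\cY_{k\tau}$ is $\bigotimes_Bw^B_k$.

We do not propagate errors through the recursion. We compare the laws of the observations instead. For $I=[s,t]$, let
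\[
\cE(I)=\E\,\KL\Bigl(\PP\bigl((Y_u-Y_s)_{u\in I}\in\cdot\mid\cY_s\bigr)\,\Big\|\,
\Q\bigl((Y_u-Y_s)_{u\in I}\in\cdot\mid\cY_s\bigr)\Bigr),
\]
where $\KL$ is relative entropy. This quantity is nonnegative and, by the chain rule, additive over adjacent intervals.

\begin{theorem}[Entropy bound]\label{thm:entropy}
Under Assumption~\ref{ass:main}, $\cE(I)\le C\,r\,|I|\,\eta(I)$ for every admissible $I$.
\end{theorem}

The proof is given in Appendix~\ref{app:entropy}.

For $k\tau\le t<(k+1)\tau$, the usual Yau--Yau estimate of $\varphi_i(X_t)$ is $\E_\Q[\varphi_i(Z_k)\mid\cY_t]$. It is the weighted average over the nodes, with $w_k^B$ multiplied by the likelihood of $Y_t-Y_{k\tau}$.

\begin{theorem}[Sensor outputs and linear sensors]\label{thm:linear}
Under Assumption~\ref{ass:main}, the usual estimate of $\varphi_i(x)=h_i(x_i)$ has $\Err(I)\le C\eta(I)$ for every admissible $I$. If $h_i(x_i)=\gamma_ix_i$ with $|\gamma_i|\ge\gamma>0$, the usual estimate of the state has $\Err(I)\le C\gamma^{-2}\eta(I)$.
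\end{theorem}

The proof is given in Appendix~\ref{app:linear}.

\begin{remark}[Lattices]\label{rem:lattice}
Let the graph be a subgraph of $\Z^d$. By averaging, some translate of the tiling by cubes of side $\lambda$ has $\beta\le2d/\lambda$. Take $\tau$ and $1/\lambda$ to be small multiples of $\varepsilon$. For linear sensors as above we get $\Err(I)\le\varepsilon$ at cost
\[
r\cdot\exp\bigl(O(\varepsilon^{-d}\log(1/\varepsilon))\bigr).
\]
With the uniform start this requires $|I|$ to be at least of order $\varepsilon^{-1}\log(1/\varepsilon)$.
\end{remark}

\section{Nonlinear Sensors and Partial Observations}

The conditional mean of $h_i(X^i_t)$ does not determine that of $X_t^i$. To go further we use the whole predictive law of the observations over a short window. Pinsker's inequality cannot be applied to it directly, because the entropy bound for a window is of order $r$. The read-out below spreads this entropy over the sites.

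\subsection{Observable Functions}

Informally, $\varphi_i$ is observable if nearby noise-free readings reveal it, up to a small error and a martingale.

\begin{definition}[Observability]\label{def:obs}
A regular family $\varphi$ is \emph{observable} if for every $\alpha\in(0,1)$ there is an integer $K$ with the following property. For each model and site $i$ there are at most $K$ distinct pairs
\[
(j_l,u_l)\in N_K(i)\times\bigl([0,\alpha]\cap2^{-K}\Z\bigr)
\]
and a $K$-Lipschitz function $G_i$ with $|G_i|\le K$ such that, whenever $t+\alpha\le T$,
\begin{equation}\label{eq:probe}
G_i\Bigl(\bigl(h_{j_l}(X^{j_l}_{t+u_l})\bigr)_l\Bigr)=\varphi_i(X_t)+R_{i,t}+M_{i,t},
\qquad
M_{i,t}=\sum_{j\in N_K(i)}\int_t^{t+\alpha}\xi^{ij}_{t,u}\,\dd V^j_u .
\end{equation}
Here $\|R_{i,t}\|_2\le\alpha$, and the integrands are $(\cX_u)$-progressive and bounded by $K$. We call $G_i$ a \emph{probe} of accuracy $\alpha$.
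\end{definition}

The definition is checked through the following rules. They include the two operations that appear in the DMZ equation: the generator, and multiplication by sensor readings.

\begin{lemma}[Rules for observability]\label{lem:rules}
Let Assumption~\ref{ass:main} hold, and let $\varphi$ be observable.
\begin{enumerate}
\item[(a)] The constant family $1$ is observable, and so are linear combinations of observable families.
\item[(b)] A regular family $\psi$ is observable if there are observable families $\psi^{(n)}$ with $\|\psi_i(X_t)-\psi^{(n)}_i(X_t)\|_2\to0$ uniformly in the model, $i$ and $t$.
\item[(c)] If each $\varphi_i$ is $C^2$ and $(\cL\varphi_i)$ is regular, then $(\cL\varphi_i)$ is observable.
\item[(d)] Suppose that the nonzero sensors come from a fixed finite list of injective functions. If $\psi$ is regular and each $\psi_i$ depends only on coordinates that carry a sensor, then $\psi$ and $(\psi_i\varphi_i)$ are observable.
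\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:rules}. By (d), if all sites carry the same injective sensor, then every regular family is observable.

The next lemma replaces noise-free readings by actual observations.

\begin{lemma}[Removing the observation noise]\label{lem:deconv}
Let $\varphi$ be observable, let $\alpha\le1/16$ be a power of $1/2$, and put $\delta=2\alpha$. There are a power $\mu\le\min(\alpha,2^{-K})$ of $1/2$ and a constant $\Lambda$, common to $\mathfrak M$, with the following property. For each site $i$ there is a real trigonometric polynomial $\Psi_{i,t}$ in the increments $Y^{j_l}_{t+u_l+\mu}-Y^{j_l}_{t+u_l}$ such that, whenever $t+\delta\le T$,
\begin{equation}\label{eq:deconv}
\E[\Psi_{i,t}\mid\cX]=\varphi_i(X_t)+R'_{i,t}+M_{i,t},\qquad\|R'_{i,t}\|_2\le4\alpha .
\end{equation}
It has at most $\Lambda$ terms and is bounded by $\Lambda$. Its coefficients and frequencies do not depend on $t$.
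\end{lemma}

The proof is given in Appendix~\ref{app:deconv}.

\subsection{Procedure for the Sparse Read-Out}

The parameters are $\alpha$ as in Lemma~\ref{lem:deconv} and a density $\kappa\in(0,1)$. We require $\tau\le\mu$.
\begin{enumerate}
\item \textbf{Sensor selection (offline).} Put $J=\lceil\kappa r\rceil$. Draw sites $i_1,\dots,i_J$ and an index $\nu\in\{0,\dots,J-1\}$ uniformly, independently of each other and of $(X,Y)$. Set $S_l=N_K(i_1)\cup\dots\cup N_K(i_l)$, with $S_0=\emptyset$, and $S=S_\nu$.
\item \textbf{Filtering.} Run \eqref{eq:rec} with the data of \emph{all} sensors.
\item \textbf{Estimation.} For $t=0,\delta,2\delta,\dots$, let
\[
\Theta_t=(Y^j_u-Y^j_t)_{j\in S,\ t\le u\le t+\delta},\qquad \cH_t=\cY_t\vee\sigma(\Theta_t).
\]
For $t+\delta\le u<t+2\delta$, output
\begin{equation}\label{eq:readout}
\widehat\varphi^{\,i}_u=\E_\Q[\Psi_{i,t}\mid\cH_t],\quad\text{clipped to }[-\alpha^{-1/4},\alpha^{-1/4}].
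\end{equation}
For $u<\delta$, output $0$.
\end{enumerate}

The read-out consists of further Yau--Yau recursions. Each term of $\Psi_{i,t}$ is a multiple of $\prod_{j,k}\exp(\mathrm i\theta_{jk}\Delta y^j_k)$. Its conditional expectation under $\Q$ is a product over at most $K$ blocks. To find the factor of block $B$, run \eqref{eq:rec} over the window, starting from $w^B_{t/\tau}$ and without normalizing, with the exponent of site $j$ replaced by
\[
\begin{cases}
\mathrm i\theta_{jk}\Delta y^j_k+h_j(z_j)\Delta y^j_k-\frac\tau2h_j(z_j)^2,& j\in S,\\[1mm]
\mathrm i\theta_{jk}\tau h_j(z_j)-\frac\tau2\theta_{jk}^2,& j\notin S.
\end{cases}
\]
Then divide the total mass by that of the run with $\theta=0$. This takes at most $2K\Lambda$ extra recursions per site. They advance together with the data, so no observations are stored.

\subsection{Error and Cost Estimates}

From now on the expectation in \eqref{eq:err} includes the choice of $S$. The partition and the polynomials $\Psi_{i,t}$ are regarded as part of the description of the filter.

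\begin{theorem}[Dimension-free error estimate]\label{thm:main}
Let Assumption~\ref{ass:main} hold, let $\varphi$ be observable, and let $\varepsilon>0$. There are $\alpha$, $\kappa$ and $A$, depending only on $\mathfrak M$, $\varphi$ and $\varepsilon$, such that the estimate \eqref{eq:readout} satisfies
\[
\Err(I)\le\varepsilon+A\,\eta(I)
\]
for every model in $\mathfrak M$, every partition, every step $\tau\le\mu$ and every admissible $I$. The memory and the work per unit time are at most $A\,r\,(2/\tau)^{7\ell}$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

A class of graphs is \emph{hyperfinite} if for every $\beta_0>0$ there is an $\ell$ such that each graph has a partition into blocks of size at most $\ell$ with $\beta\le\beta_0$. Examples are the subgraphs of $\Z^d$ (Remark~\ref{rem:lattice}) and the planar graphs of bounded degree \cite{LT}.

\begin{theorem}[Near-optimal filtering at linear cost]\label{thm:cost}
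Let Assumption~\ref{ass:main} hold, let $\varphi$ be observable, and let the graphs of $\mathfrak M$ form a hyperfinite class. For every $\varepsilon>0$ there are constants $A_\varepsilon$ and $T_\varepsilon$ such that each model in $\mathfrak M$ has a block Yau--Yau filter with the following properties.
\begin{enumerate}
\item Its memory and its work per unit time are at most $A_\varepsilon r$.
\item With the uniform start, $\Err(I)\le\varepsilon$ for every bounded interval $I\subset[0,T]$ with $|I|\ge T_\varepsilon$.
\item With the matched start, $\Err([0,t])\le\varepsilon$ for every finite $t\in[1,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon/4$. Choose $\tau\le\mu$ with $A\tau\le\varepsilon/4$. Choose $\ell$ so that every graph has a partition with $A\beta\le\varepsilon/4$. Put $T_\varepsilon=1+4A\varepsilon^{-1}\log(1/\tau)$ and $A_\varepsilon=A(2/\tau)^{7\ell}$.
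\end{proof}

Letting $\varepsilon$ tend to zero slowly with $r$ gives, for the matched start, filters of cost $r^{1+o(1)}$ whose excess error tends to zero uniformly in $t$.

\section{Applications to Benchmark Models}

\subsection{Cubic Sensor Chain}

The large-scale test of \cite{YN} has $X_0\sim\mathcal N(0,I_r)$, $h_i(x_i)=(x_i-100)^3$ and
\[
f_i(x)=a(x_i)+b(x_i)x_{i+1},\quad
a(x)=-x(0.5\sin x+0.3\sin2x),\quad b(x)=0.1\sin x+0.3\sin2x,
\]
with $x_{r+1}=0$. The graph is a path. Since $|f_i(x)|\le0.8|x_i|+0.4|x_{i+1}|$, Gr\"onwall's inequality bounds $\max_i\|X^i_t\|_q$ on any fixed horizon $T<\infty$, uniformly in $r$. The sensor is injective, so Theorem~\ref{thm:cost} applies to the state. Its constants depend on $T$ but not on $r$.

The same is true if the sensors at all even sites are removed. The odd coordinates are observable by Lemma~\ref{lem:rules}(d). For even $i$, rules (a), (c) and (d) show in turn that
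\[
x_{i-1},\qquad \cL x_{i-1}-a(x_{i-1})=b(x_{i-1})x_i,\qquad
\frac{b(x_{i-1})^2}{b(x_{i-1})^2+\lambda}\,x_i\quad(\lambda>0)
\]
are observable. To let $\lambda\to0$, we note that for every Borel set $U\subset\R$ and $s\in(0,1]$,
\[
\PP(X^j_t\in U)\le\operatorname{Leb}(U)/\sqrt s+C\sqrt s .
\]
Indeed, by (F2) of the appendix and Pinsker's inequality, deleting the drift of $X^j$ during the last $\min(s,t)$ units of time changes the probability by at most $C\sqrt s$. The resulting variable has density at most $1/\sqrt s$. As $b$ has isolated zeros and the moments are bounded, $\PP(b(X^j_t)^2\le\sqrt\lambda)\to0$ uniformly. Hence $\|\lambda/(b(X^j_t)^2+\lambda)\|_4\to0$ uniformly, and rule (b) shows that $x_i$ is observable.

\subsection{Double-Well Lattice on an Infinite Horizon}

On any finite subgraph of $\Z^d$, let $X_0\sim\mathcal N(0,I_r)$ and
\[
f_i(x)=4x_i(1-x_i^2)+\theta\sum_{j\sim i}(x_j-x_i),
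\]
where $\theta\in\R$ is arbitrary. Let all sites carry the same injective polynomial sensor. For even $q$, Young's inequality gives
\[
\cL x_i^q\le-2x_i^q+\frac1{2d}\sum_{j\sim i}x_j^q+C_{q,\theta,d}.
\]
Summing over $i$ excludes explosion. Taking expectations then bounds $\E|X^i_t|^q$ by the larger of its initial value and $C_{q,\theta,d}$, for all $i$, $t$ and $r$. So Theorem~\ref{thm:cost} applies with $T=\infty$, for every coupling $\theta$ and every regular family $\varphi$.

\section{Lower Bounds}

\subsection{Local Resampling-Restart without Blocks}

The restart scheme of \cite{YN} fixes $n$ points in $[-R,R]^r$ and translates them, at each restart, to the current estimate. With nonnegative weights, the estimate during the $N$th restart period is the initial center plus a sum of $N$ points of their convex hull.

\begin{theorem}[One set of nodes is not enough]\label{thm:restart}
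Let $f=0$ and $X_0=0$, with arbitrary sensors. Let $\widehat X_t$ be a sum of $N$ random points in the convex hull of $n$ fixed points of $[-R,R]^r$. Then
\[
\frac1r\,\E|\widehat X_t-X_t|^2\ge t-2NR\sqrt{\frac{2t\log n}{r}} .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:restart}. The value $t$ is the error made by ignoring the data. So at a fixed restart period and radius, improving on it by a fixed amount requires $n\ge e^{cr}$.

\subsection{General Graphs of Bounded Degree}

The following unproved hypothesis goes back to Goldreich \cite{Go}; see also Applebaum \cite{Ap}. We use it against nonuniform circuits, and only in this subsection.

\begin{assumption}[Exponentially Hard Local One-Way Functions]\label{ass:owf}
There are constants $k$ and $c>0$ and maps $\Phi_n:\{\pm1\}^n\to\{\pm1\}^m$, $m\le kn$, such that each output reads at most $k$ inputs and each input is read by at most $k$ outputs. For large $n$, no circuit of size $2^{cn}$ finds a preimage of $\Phi_n(\zeta)$ with probability $2^{-cn}$ or more, where $\zeta$ is uniform.
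\end{assumption}

A \emph{digital filter of size $s$} on $[0,1]$ is a Boolean circuit with at most $s$ gates. It reads $Y$ on a uniform dyadic grid of at most $s$ times, rounded down to multiples of $2^{-s}$ and clipped to $[-2^s,2^s]$. At each grid time it outputs an estimate in the same format. The estimate depends only on the readings so far and is held until the next grid time. The circuit may depend on the model in any way, so offline computation is free.

\begin{theorem}[Exponential cost on general sparse graphs]\label{thm:hard}
Under Assumption~\ref{ass:owf} there are $\varepsilon_0,c_0>0$ and a class of models of unbounded dimension, satisfying Assumption~\ref{ass:main} with $T=1$, with the following properties. The drifts are smooth and uniformly bounded, $h_i(x_i)=x_i$ at every site, and $X_0$ has independent coordinates. Every digital filter for the state with $\Err([0,1])\le\varepsilon_0$ has size at least $2^{c_0r}$.
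\end{theorem}

The proof is given in Appendix~\ref{app:hard}. It uses the filter as a sampler, as in algorithmic stochastic localization \cite{EMS}. One-way functions were used to show hardness of posterior sampling in \cite{GJPPX}. The models of Theorem~\ref{thm:hard} satisfy every hypothesis of Theorem~\ref{thm:cost} other than hyperfiniteness.

\section{Conclusions}

For observable diffusions with regular coefficients and bounded moments on hyperfinite graphs, a finite Yau--Yau recursion reaches any fixed averaged accuracy at linear cost. Strong interactions only enlarge the constants. On general bounded-degree graphs the curse of dimensionality remains, under Assumption~\ref{ass:owf}.

The results have three limitations. The error is an average over sites and time, so it does not replace the pointwise bounds of \cite{RvH1} for weak interactions. The upper bounds count real arithmetic operations, whereas Theorem~\ref{thm:hard} counts Boolean gates. Finally, the dependence on $\varepsilon$ is exponential for linear sensors and worse in general, so the algorithm as analyzed is not practical. The proof of Theorem~\ref{thm:main} uses the finite model only through $\cE(I)$ and the computation of \eqref{eq:readout}. Any cheaper model with a comparable entropy bound would inherit the error estimate.

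\appendix
\section{Proof of Theorems}

\subsection*{Standard Facts on Relative Entropy}

Besides the chain rule, convexity and data processing, we use three facts.
\begin{itemize}
\item[(F1)] Pinsker's inequality $|P(g)-Q(g)|^2\le2\|g\|_\infty^2\KL(P\|Q)$, and the Donsker--Varadhan inequality $P(g)\le\KL(P\|Q)+\log Q(e^g)$.
\item[(F2)] Let $U_t=\int_0^tb_u\,\dd u+B_t$, where $B$ is a Brownian motion of a filtration $(\mathcal F_u)$ and $b$ is progressive. Let the drift $(c_u)$ be $\mathcal F_0$-measurable. Given $\mathcal F_0$, the law of $U$ on $[0,t]$ has expected relative entropy at most $\frac12\E\int_0^t|b_u-c_u|^2\dd u$ with respect to Brownian motion with drift $c$. See \cite[Proposition 1]{Le}.
\item[(F3)] Suppose that $Y$ is a Brownian motion plus an adapted drift, which is square integrable under $\PP$ and bounded under $\Q$. Let $p_u$ and $\widehat p_u$ be the conditional means of the drift given $\cY_u$ under $\PP$ and $\Q$. Then
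\[
\cE(I)=\frac12\int_I\E|p_u-\widehat p_u|^2\,\dd u .
\]
This is the mismatch identity of \cite{COC,We}. It follows from the likelihood formula for It\^o processes \cite[Chapter 7]{LS}. By that formula, the log-likelihood ratio has differential $(p-\widehat p)\cdot(\dd Y-p\,\dd u)+\frac12|p-\widehat p|^2\dd u$, and the first term is a $\PP$-martingale.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\begin{proof}
Enlarging $I$ by at most $\tau$, we may assume that $I=[s,t]$ with $s=k_0\tau$. Under $\PP$, define $Z_k=[X_{k\tau}]$ for $s\le k\tau<t$. We have
\[
|Z^i_k-X^i_{k\tau}|\le\tau^2+|X^i_{k\tau}|\,\mathbf 1\{|X^i_{k\tau}|>1/\tau\}
\le\tau^2\bigl(1+|X^i_{k\tau}|^3\bigr).
\]
With \eqref{eq:holder}, this gives for $u\in I\cap[k\tau,(k+1)\tau]$
\begin{equation}\label{eq:round}
\|Z^i_k-X^i_{k\tau}\|_2\le C\tau^2,\qquad
\|f_i(X_u)-f_i(Z_k)\|_2+\|h_i(X^i_u)-h_i(Z^i_k)\|_2\le C\sqrt\tau .
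\end{equation}
By data processing, $\cE(I)$ is at most the expected relative entropy between the $\PP$-law and the $\Q$-law, given $\cY_s$, of the pair $\bigl((Z_k)_k,(Y_u-Y_s)_{u\in I}\bigr)$. The chain rule splits the latter into three parts.

\textbf{The first node.}
With the matched start, $s=0$ and the two laws of $Z_0$ agree. With the uniform start, \eqref{eq:F} shows that every entry of $w^B_{k_0}$ is at least $\tau^2/n_B$. This part is then at most
\[
\sum_B\log(n_B/\tau^2)\le6r\log(1/\tau).
\]

\textbf{The transitions.}
By convexity, we may condition the law of $Z_{k+1}$ on the larger $\sigma$-field $\cX_{k\tau}\vee\cY_{k\tau}$. Omitting the restarts from $\bigotimes_BF_B$ costs at most $-r\log(1-\tau^2)\le2r\tau^2$. The kernel without restarts is the law of $[X_{k\tau}+\tau c_k+\sqrt\tau\,\xi]$, where
\[
c_k=\bigl(f^B(Z^B_k)\bigr)_B+\frac{Z_k-X_{k\tau}}{\tau}.
\]
By (F2) and data processing, one transition therefore contributes at most
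\[
2r\tau^2+\frac12\int_{k\tau}^{(k+1)\tau}\E|f(X_u)-c_k|^2\,\dd u .
\]
If all neighbors of $i$ lie in its block $B$, then $f^B_i(Z_k^B)=f_i(Z_k)$, and coordinate $i$ contributes at most $C\tau$ to the integrand by \eqref{eq:round}. Each of the other $\beta r$ coordinates contributes at most $C$. So all transitions together contribute at most $Cr|I|(\beta+\tau)$.

\textbf{The observations given the nodes.}
Under $\Q$ they form a Brownian motion with drift $h(Z_k)$. Under $\PP$, given $\cX\vee\cY_s$, they form a Brownian motion with drift $h(X_u)$. By convexity, (F2) and \eqref{eq:round}, this part is at most $Cr|I|\tau$.

Adding the three parts proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
In (F3), $p^i_u=\E[h_i(X^i_u)\mid\cY_u]$, and $\widehat p^{\,i}_u$ is the usual estimate of $h_i(X^i_u)$. Hence $\Err(I)=2\cE(I)/(r|I|)$, and Theorem~\ref{thm:entropy} applies. For linear sensors, divide coordinate $i$ by $\gamma_i$.
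\end{proof}

\subsection{Proof of Lemma~\ref{lem:rules}}\label{app:rules}

\begin{proof}
A probe of a given accuracy is also a probe of any larger accuracy. Repeated arguments of a probe can be merged after enlarging $K$. Parts (a) and (b) follow directly from these remarks.

(c) By \eqref{eq:holder} there is a power $s\le\alpha/2$ of $1/2$ such that $\|\cL\varphi_i(X_u)-\cL\varphi_i(X_t)\|_2\le\alpha/3$ for $|u-t|\le s$. Take a probe of $\varphi$ of accuracy $\alpha s/6$, and let $\Gamma_t$ be the left side of \eqref{eq:probe}. By It\^o's formula,
\[
\frac{\Gamma_{t+s}-\Gamma_t}{s}
=\frac1s\int_t^{t+s}\!\cL\varphi_i(X_u)\,\dd u
+\frac1s\int_t^{t+s}\!\nabla\varphi_i(X_u)\cdot\dd V_u
+\frac{R_{i,t+s}-R_{i,t}}s+\frac{M_{i,t+s}-M_{i,t}}s .
\]
In $L^2$, the first term is within $\alpha/3$ of $\cL\varphi_i(X_t)$, and the third has norm at most $\alpha/3$. The gradient has polynomial growth and involves only sites near $i$. Truncating it at a large constant level therefore changes the second term by at most $\alpha/3$. The truncated term and the last term have the form required in \eqref{eq:probe}. So the left side is a probe of $\cL\varphi_i$ of accuracy $\alpha$.

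(d) First let $g_i$ be uniformly bounded, uniformly Lipschitz functions of the readings $h_j(x_j)$, $j\in N_k(i)$. Multiply \eqref{eq:probe} by the value of $g_i$ at time $t$. This factor is bounded and $\cX_t$-measurable, so it passes inside the stochastic integrals. Hence $(g_i\varphi_i)$ is observable.

A continuous injective sensor $h_j$ is strictly monotone. So for $\rho>0$, the projection of $x_j$ onto $[-\rho,\rho]$ is a uniformly continuous function of $h_j(x_j)$. Approximate this function uniformly by a Lipschitz function with values in $[-\rho,\rho]$, and substitute the result for $x_j$ in $\psi_i$. As the list of sensors is finite, this gives a family $g$ of the above kind. By regularity and the moment bounds, $\|g_i-\psi_i\|_4$, evaluated at $X_t$, is uniformly small when $\rho$ is large and the approximation is fine. By Cauchy--Schwarz and (b), $(\psi_i\varphi_i)$ is observable. Taking $\varphi=1$ shows that $\psi$ is observable.
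\end{proof}

\subsection{Proof of Lemma~\ref{lem:deconv}}\label{app:deconv}

\begin{proof}
Take a probe $G_i$ of accuracy $\alpha$, and let $H$ be its vector of arguments in \eqref{eq:probe}. We make three changes to $G_i(H)$. Each has size at most $\alpha$ in $L^2$, and each uses parameters common to $\mathfrak M$.

First, compose each argument of $G_i$ with the triangular wave of period $4\rho$ that equals the identity on $[-\rho,\rho]$. The new function is periodic, $K$-Lipschitz and bounded by $K$. The change is at most $2K\,\PP(\max_l|H_l|>\rho)^{1/2}$, which is at most $\alpha$ for large $\rho$.

Second, replace this function by a Fej\'er mean $\Pi_i(v)=\sum_\omega c_\omega e^{\mathrm i\omega\cdot v}$ within uniform distance $\alpha$. Its degree depends only on $K$, $\rho$ and $\alpha$. It is real and $K$-Lipschitz, and $|c_\omega|\le K$.

Third, replace $H_l$ by the average $\overline H_l$ of $h_{j_l}(X^{j_l}_u)$ over $[t+u_l,t+u_l+\mu]$. By \eqref{eq:holder} the change is at most $CK^{3/2}\sqrt\mu$, which is at most $\alpha$ for small $\mu$.

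Now put $U_l=(Y^{j_l}_{t+u_l+\mu}-Y^{j_l}_{t+u_l})/\mu$ and
\[
\Psi_{i,t}=\sum_\omega c_\omega\exp\Bigl\{\frac{|\omega|^2}{2\mu}+\mathrm i\,\omega\cdot U\Bigr\}.
\]
The pairs $(j_l,u_l)$ are distinct and $\mu\le2^{-K}$, so intervals belonging to the same site do not overlap. Given $\cX$, the vector $U$ is thus Gaussian with mean $\overline H$ and covariance $\mu^{-1}$ times the identity. It follows that $\E[\Psi_{i,t}\mid\cX]=\Pi_i(\overline H)$, which gives \eqref{eq:deconv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The cost was bounded after \eqref{eq:readout}. In this proof $C$ does not depend on $\alpha$ or $\kappa$. The constants $A_1,A_2,\dots$ may depend on $\alpha$, but not on $\kappa$, $\tau$, the partition or the model. Let $D_K$ bound the size of a ball of radius $K$, so that $|S|\le D_K\kappa r$.

Fix a multiple $t$ of $\delta$ with $[t,t+2\delta]\subset I$, and write $\cE_t=\cE([t,t+\delta])$. Norms and conditional expectations are taken at fixed $S$, and $\E_S$ averages over $S$.

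\textbf{Step 1: replacing $\Q$ by $\PP$.}
Consider the increments of $(Y^j)_{j\in N_K(i)}$ on $[t,t+\delta]$. Let $d_i(S)$ be the expected relative entropy between their conditional laws under $\PP$ and $\Q$, given $\cH_t$. Since $\Psi_{i,t}$ is a function of these increments, Pinsker's inequality gives
\[
\bigl\|\E_\Q[\Psi_{i,t}\mid\cH_t]-\E[\Psi_{i,t}\mid\cH_t]\bigr\|_2^2\le2\Lambda^2d_i(S).
\]
For fixed $i_1,\dots,i_J$, reveal the data of the balls $N_K(i_1),\dots,N_K(i_J)$ one at a time. The chain rule and data processing give
\[
\sum_{l=0}^{J-1}d_{i_{l+1}}(S_l)\le\cE_t .
\]
The site $i_{l+1}$ is uniform and independent of $S_l$. So the expectation of the left side is $J\,\E_S\,r^{-1}\sum_id_i(S)$, and
\begin{equation}\label{eq:step1}
\E_S\frac1r\sum_i\bigl\|\E_\Q[\Psi_{i,t}\mid\cH_t]-\E[\Psi_{i,t}\mid\cH_t]\bigr\|_2^2
\le\frac{2\Lambda^2\cE_t}{\kappa r}.
\end{equation}

\textbf{Step 2: the sparse data reveal little of the signal noise.}
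Let $\mathcal A=\cX_t\vee\cY_t$ and $M=(M_{i,t})_i$. For $v\in\R^r$, the stochastic integral $v\cdot M$ has quadratic variation
\[
\sum_j\int_t^{t+\alpha}\Bigl(\sum_{i\in N_K(j)}v_i\,\xi^{ij}_{t,u}\Bigr)^2\dd u\le A_1|v|^2,
\qquad A_1=K^2D_K^2 .
\]
Hence $\E[e^{v\cdot M}\mid\mathcal A]\le e^{A_1|v|^2/2}$. Apply the Donsker--Varadhan inequality to the conditional laws of $M$ given $(\mathcal A,\Theta_t)$ and given $\mathcal A$. Optimizing over $v$ and taking expectations yields
\[
\sum_i\bigl\|\E[M_{i,t}\mid\mathcal A,\Theta_t]\bigr\|_2^2\le2A_1\,\mathrm I(M;\Theta_t\mid\mathcal A),
\]
where $\mathrm I$ is conditional mutual information. As $M$ is $\cX$-measurable, this information is at most $\mathrm I(\cX;\Theta_t\mid\mathcal A)$. That in turn is at most the expected relative entropy of the law of $\Theta_t$ given $\cX\vee\mathcal A$ with respect to Wiener measure. By (F2), the latter is at most
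\[
\frac12\sum_{j\in S}\int_t^{t+\delta}\E\,h_j(X^j_u)^2\,\dd u\le C|S| .
\]
Since $\cH_t\subset\mathcal A\vee\sigma(\Theta_t)$, Jensen's inequality gives
\begin{equation}\label{eq:mart}
\frac1r\sum_i\bigl\|\E[M_{i,t}\mid\cH_t]\bigr\|_2^2\le A_2\kappa .
\end{equation}

Suppose that $N_K(i)\cap S=\emptyset$. Then the increments of $W$ that enter $\Psi_{i,t}$ are independent of $\cX\vee\cH_t$, so $\E[\Psi_{i,t}\mid\cX\vee\cH_t]=\E[\Psi_{i,t}\mid\cX]$. By \eqref{eq:deconv},
\[
\E[\Psi_{i,t}-\varphi_i(X_t)\mid\cH_t]=\E[R'_{i,t}+M_{i,t}\mid\cH_t].
\]
There are at most $D_K|S|\le D_K^2\kappa r$ other sites, and for them the left side has norm at most $\Lambda+C$. Combining this with \eqref{eq:step1} and \eqref{eq:mart}, we obtain
\begin{equation}\label{eq:step2}
\E_S\frac1r\sum_i\bigl\|\E_\Q[\Psi_{i,t}\mid\cH_t]-\E[\varphi_i(X_t)\mid\cH_t]\bigr\|_2^2
\le C\alpha^2+A_3\kappa+\frac{A_3\cE_t}{\kappa r}.
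\end{equation}

\textbf{Step 3: the omitted data matter little on average.}
Write $\pi_i(u)=\E[\varphi_i(X_u)\mid\cY_u]$. For $t+\delta\le u<t+2\delta$ we have
\[
\cY_t\subset\cH_t\subset\cY_u\subset\cY_{t+2\delta}.
\]
Orthogonality of martingale increments and \eqref{eq:holder} give
\begin{align*}
\bigl\|\E[\varphi_i(X_t)\mid\cY_u]-\E[\varphi_i(X_t)\mid\cH_t]\bigr\|_2^2
&\le\bigl\|\E[\varphi_i(X_t)\mid\cY_{t+2\delta}]\bigr\|_2^2-\|\pi_i(t)\|_2^2\\
&\le\|\pi_i(t+2\delta)\|_2^2-\|\pi_i(t)\|_2^2+C\sqrt\delta .
\end{align*}
Also $\|\pi_i(u)-\E[\varphi_i(X_t)\mid\cY_u]\|_2\le C\sqrt\delta$. Therefore
\begin{equation}\label{eq:step3}
\bigl\|\pi_i(u)-\E[\varphi_i(X_t)\mid\cH_t]\bigr\|_2^2
\le2\bigl(\|\pi_i(t+2\delta)\|_2^2-\|\pi_i(t)\|_2^2\bigr)+C\sqrt\delta .
\end{equation}
When we sum over $t$, the differences on the right telescope to at most $C$.

\textbf{Step 4: summation.}
Clipping is $1$-Lipschitz. Since $\|\pi_i(u)\|_4\le C$, it changes $\pi_i(u)$ by at most $C\sqrt\alpha$ in squared $L^2$ norm. The intervals $[t+\delta,t+2\delta)$ cover $I$ except for a set of length at most $3\delta$. On that set the mean-square error is at most $C\alpha^{-1/2}$, because the output is clipped. Finally, $\sum_t\cE_t\le\cE(I)$. Integrating \eqref{eq:step2} and \eqref{eq:step3} in $u$, and using $|I|\ge1$ and Theorem~\ref{thm:entropy}, we find
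\[
\Err(I)\le C\sqrt\alpha+A_4\kappa+\frac{A_4}{\kappa}\,\frac{\cE(I)}{r|I|}
\le C\sqrt\alpha+A_4\kappa+\frac{A_5}{\kappa}\,\eta(I).
\]
Choose $\alpha$ with $C\sqrt\alpha\le\varepsilon/2$, and then $\kappa$ with $A_4\kappa\le\varepsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart}}\label{app:restart}

\begin{proof}
Let $z_1,\dots,z_n$ be the points. Here $X_t=V_t$, and $\widehat X_t\cdot V_t\le N\max_lz_l\cdot V_t$. Each $z_l\cdot V_t$ is a centered Gaussian variable of variance at most $R^2rt$, so the maximum has mean at most $R\sqrt{2rt\log n}$. Now use $|\widehat X_t-V_t|^2\ge|V_t|^2-2\widehat X_t\cdot V_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
\textbf{The models.}
We use a constant $a\ge2$ and a small power $t_1$ of $1/2$, both independent of $n$. There is one site $j$ for each input of $\Phi_n$ and one site $e$ for each output, so $r=n+m$. Each output is joined to the inputs that it reads. Let $\zeta$ be uniform in $\{\pm1\}^n$, and put $y=\Phi_n(\zeta)$. Fix a smooth $\chi:\R\to[-1,1]$ equal to the sign function outside $(-1,1)$. Let $\widetilde\Phi_e$ be the multilinear extension of output $e$. Set $h_i(x_i)=x_i$ and
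\[
X^j_0=a\zeta_j,\quad f_j=0,\qquad
X^e_0=0,\quad f_e(x)=t_1^{-2}\,\widetilde\Phi_e\bigl(\chi(x_1),\dots,\chi(x_n)\bigr).
\]
Assumption~\ref{ass:main} holds with $T=1$. For each $e$, we have $f_e(X_u)=t_1^{-2}y_e$ on $[0,t_1]$, except on an event of probability at most $\vartheta=2k\,e^{-1/(2t_1)}$.

\textbf{A simulation that uses only $y$.}
Let $\widehat X$ be a digital filter of size $s$ with $\Err([0,1])\le\varepsilon_0$. Define a second law $\PP'$ of $(y,Y)$, in which $y$ has the same law and the noises are independent of $y$. On $[0,t_1]$, put
\[
\dd Y^j_u=\dd W^j_u,\qquad \dd Y^e_u=(t_1^{-2}y_eu+V^e_u)\,\dd u+\dd W^e_u .
\]
On $[t_1,1]$, feed the filter its own simulated data: $\dd Y_u=\widehat X_u(Y)\,\dd u+\dd W_u$. This equation is solved one grid interval at a time.

We bound the relative entropy between the two laws of $(y,Y)$ by the chain rule. For the period $[0,t_1]$, condition on $\zeta$ and on the input noises $V^j$, and apply (F2) to the processes $Y^j$ and $X^e$. By convexity and data processing, this period contributes at most
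\[
\tfrac12n(a^2+1)t_1+2m\,t_1^{-3}\vartheta .
\]
Under $\PP'$, the data after $t_1$ are independent of $y$ given $\cY_{t_1}$. By (F3), the period $[t_1,1]$ therefore contributes
\[
\mathrm I(y;\cY_1\mid\cY_{t_1})+\frac12\int_{t_1}^1\E\bigl|\widehat X_u-\E[X_u\mid\cY_u]\bigr|^2\dd u
\le\mathrm H(y\mid\cY_{t_1})+\tfrac12r\varepsilon_0,
\]
where $\mathrm H$ is conditional Shannon entropy under $\PP$. Outside the exceptional event, $Y^e_{t_1}$ equals $y_e/2$ plus a centered Gaussian variable of variance $t_1+t_1^3/3$. So its sign differs from $y_e$ with probability at most $\vartheta+6t_1$. By Fano's inequality for each $e$, $\mathrm H(y\mid\cY_{t_1})/m\to0$ as $t_1\to0$, uniformly in $n$. For any fixed $a$, we can thus choose $t_1$ and $\varepsilon_0$ so that the total relative entropy is at most $cn/4$.

\textbf{Inverting $\Phi_n$.}
Under $\PP$, $Y^j_1$ equals $a\zeta_j$ plus a centered Gaussian variable of variance $4/3$. So its sign differs from $\zeta_j$ with probability at most $2/a^2$. Let $\mathcal G$ be the event that some preimage of $y$ lies within Hamming distance $4n/a^2$ of $(\operatorname{sign}Y^j_1)_j$. By Markov's inequality, $\PP(\mathcal G)\ge1/2$. Fix $a$ so large that a Hamming ball of this radius has at most $2^{cn/2}$ points. Data processing gives
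\[
\frac{cn}4\ge\PP(\mathcal G)\log\frac1{\PP'(\mathcal G)}-\log2 .
\]
Hence $\PP'(\mathcal G)\ge\frac14e^{-cn/2}\ge2^{-cn}$ for large $n$.

By averaging, we can fix the noises of the simulation so that $\mathcal G$ still has probability at least $2^{-cn}$ over $\zeta$. At a grid time, each coordinate of $Y$ is then the sum of two terms. The first is a constant, which for an output site is one of two values selected by $y_e$. The second is an integral of earlier outputs of the filter, and is a dyadic number with $O(s)$ bits. So the rounded and clipped readings can be computed exactly from $O(s)$ stored bits per constant. The simulation is therefore a circuit in $y$ of size $\operatorname{poly}(s,n)$.

After the simulation, search the Hamming ball for a preimage. The resulting circuit has size $\operatorname{poly}(s,n)+2^{cn/2}\operatorname{poly}(n)$ and inverts $\Phi_n$ with probability at least $2^{-cn}$. Assumption~\ref{ass:owf} and $r\le(k+1)n$ now force $s\ge2^{c_0r}$, for some $c_0>0$ and all large $n$. The models with these $n$ form the required class.
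\end{proof}

\end{document}
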